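# A second derivative SQP method: a short proof of local convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Robinson (RAL-TR-2009-002) proved that their nonmonotone second-derivative SQP method converges superlinearly once a successful iteration lands near a solution satisfying the strong second-order sufficient conditions. The rate is quadratic when the Hessian of the Lagrangian is locally Lipschitz. Their result assumes a fixed and sufficiently large penalty parameter, bounded and uniformly positive-definite predictor matrices, and exact Hessians evaluated at first-order multiplier estimates.

We give a short, self-contained proof under the same assumptions. It covers both the equality constrained SQP step and the inequality constrained step of minimal norm. The main tool is one inequality, which says that the nonconvex $\ell_1$ model increases along every short segment leaving the Newton step. This yields the Cauchy decrease condition, feasibility for the descent-constraint, and local uniqueness of the SQP step. It also gives the bound on the predicted decrease that is needed to exclude the Maratos effect. No fixed-point theorem, convergence theorem for Newton's method, or earlier analysis of nonmonotone methods is invoked.

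**Keywords:** Nonlinear programming, sequential quadratic programming, $\ell_1$-penalty function, local convergence, Maratos effect

**AMS classification:** 49M37, 65K05, 90C30, 90C55.

## 1. Introduction

In [7, 8], Gould and Robinson developed a sequential quadratic programming (SQP) method for the problem

$$(\text{NP})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge 0,$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. The method measures progress by the merit function

$$\phi(x)=f(x)+\sigma\|[c(x)]^-\|_1,$$

where $\sigma>0$ and $[v]^-=\min(0,v)$ componentwise. The main result of [8] is the fast local convergence of a nonmonotone form of the method. It is stated there as Theorems 4.1 and 4.2, one for each type of SQP step. We prove both.

The proof in [8] first obtains uniform matrix estimates by using continuous null-space bases. It then identifies the active set by a contraction argument due to S. M. Robinson [13]. Descent properties come from classifying the constraints into four types and estimating the angle between a step and a null space. Finally, the rate is taken from the theory of Newton's method, and acceptance of the steps from Conn, Gould and Toint [4, Section 15.3.2.3]. We replace this chain by one linear system, an exact expansion of the model about the solution of that system, and Taylor's theorem.

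The rest of this section fixes notation and describes the algorithm. Section 2 contains the proof. Section 3 compares it with earlier work and credits its classical ingredients. No result from the references is used in the proof.

### 1.1. Notation and definitions

We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. The Lagrangian is $\mathcal L(x,y)=f(x)-y^Tc(x)$, and $H(x,y)=\nabla^2_{xx}\mathcal L(x,y)$. A subscript $k$ on $f$, $g$, $c$ or $J$ means evaluation at the iterate $x_k$, and a star means evaluation at the solution $(x^*,y^*)$. Unmarked norms are two-norms. The index sets $\mathcal A=\{i:c_i^*=0\}$ and $\mathcal I=\{i:c_i^*>0\}$ select rows when used as subscripts. We abbreviate

$$\epsilon_k=\|x_k-x^*\|,\qquad A_k=J_{\mathcal A}(x_k),\qquad \ell_k(s)=c_k+J_ks.$$

For a symmetric matrix $W$, set

$$q_k^W(s)=f_k+g_k^Ts+\tfrac12s^TWs,\qquad M_k^W(s)=q_k^W(s)+\sigma\|[\ell_k(s)]^-\|_1. \tag{1.1}$$

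The superscripts $B$ and $H$ refer to the matrices $W=B_k$ and $W=H_k$ used by the algorithm. The predicted decrease is $\Delta M_k^H(s)=M_k^H(0)-M_k^H(s)$. Note that $M_k^H(0)=\phi(x_k)$.

**Definition 1.1.** The *strong second-order sufficient conditions* hold at $(x^*,y^*)$ if

- $g^*=J^{*T}y^*$, $c^*\ge0$, $y^*_{\mathcal A}>0$ and $y^*_{\mathcal I}=0$;
- $J^*_{\mathcal A}$ has full row rank; and
- for some $\lambda^H_{\min}>0$, we have $u^TH^*u\ge\lambda^H_{\min}\|u\|^2$ whenever $J^*_{\mathcal A}u=0$.

Convergence of $x_k$ to $x^*$ is *Q-superlinear* if $\epsilon_{k+1}=o(\epsilon_k)$ and *Q-quadratic* if $\epsilon_{k+1}=O(\epsilon_k^2)$. A sequence has the corresponding *R-rate* if its errors are bounded by a sequence that tends to zero with that Q-rate.

### 1.2. Algorithm overview

Given a symmetric positive-definite matrix $B_k$, the *predictor step* $s_k^{\rm P}$ solves

$$\underset{s}{\text{minimize}}\ \ M_k^B(s)\quad\text{subject to}\quad\|s\|_\infty\le\Delta_k^{\rm P}. \tag{1.2}$$

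The *Cauchy step* $s_k^{\rm CP}$ minimizes $M_k^H$ on the segment from $0$ to $s_k^{\rm P}$, so $\Delta M_k^H(s_k^{\rm CP})\ge0$. An *SQP step* $s_k^{\rm S}$ may then be computed from one of two subproblems.

The first uses the predicted active set $\mathcal A(s_k^{\rm P})=\{i:[\ell_k(s_k^{\rm P})]_i\le0\}$:

$$(\text{SEQP})\qquad\underset{s}{\text{minimize}}\ \ q_k^H(s_k^{\rm P}+s)\quad\text{subject to}\quad[J_ks]_{\mathcal A(s_k^{\rm P})}=0,\quad\|s\|\le\Delta_k^{\rm S}.$$

Its *candidate step* is $s_k^{\rm P}+s_k^{\rm S}$. The vector $y_k^{\rm S}\in\mathbb R^m$ consists of the multipliers of the equality constraints, padded with zeros.

For the second, let $\mathcal V_k=\{i:[\ell_k(s_k^{\rm CP})]_i<0\}$ and let $\mathcal S_k$ be its complement. Let $z_k$ have entries $-1$ on $\mathcal V_k$ and $0$ on $\mathcal S_k$. (The two cases are interchanged by a misprint in [8, (4.39)]; compare [8, (4.24)].) With $p_k=g_k+H_ks_k^{\rm CP}+\sigma J_k^Tz_k$, the subproblem is

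$$(\text{SIQP-E})\qquad\underset{s}{\text{minimize}}\ \ M_k^H(s_k^{\rm CP}+s)\quad\text{subject to}\quad[\ell_k(s_k^{\rm CP}+s)]_{\mathcal S_k}\ge0,\quad p_k^Ts\le0,\quad\|s\|_\infty\le\Delta_k^{\rm S}.$$

The penalty terms indexed by $\mathcal S_k$ vanish on the feasible set, so this objective agrees with the one in [8]. The inequality $p_k^Ts\le0$ is the *descent-constraint*, and the candidate step is $s_k^{\rm CP}+s_k^{\rm S}$. The multipliers satisfy

$$g_k+H_k(s_k^{\rm CP}+s_k^{\rm S})+\mu p_k+\nu=J_k^Ty_k^{\rm S},\qquad [y_k^{\rm S}]_i=0\ \text{ if }\ [\ell_k(s_k^{\rm CP}+s_k^{\rm S})]_i>0, \tag{1.3}$$

where $\mu\ge0$ belongs to the descent-constraint and $\nu$ to the trust-region constraint. If the multipliers are not unique, we take $\mu$ as small as possible.

The full step $s_k$ must satisfy

$$\Delta M_k^H(s_k)\ge\eta\,\Delta M_k^H(s_k^{\rm CP}). \tag{1.4}$$

As in [8], the candidate step is used whenever it meets this condition. We can now restate [8, Algorithm 4.1].

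**Algorithm 1.1.** Nonmonotone algorithm.

Choose $(x_0,y_0)$, initial radii, and parameters $0<\eta<1$, $0<\eta_S\le\eta_{VS}<1$, $0<\eta_c<1<\eta_e$, $0<\Delta_{\rm R}\le\Delta_{\rm U}$, $\tau_f\ge1$ and *max_fails*. Set *fails* $=0$. For $k=0,1,\dots$:

1. Compute $s_k^{\rm P}$, $s_k^{\rm CP}$, optionally $(s_k^{\rm S},y_k^{\rm S})$, and then $s_k$.
2. If *fails* $=0$, set the reference index $j\leftarrow k$. Compute
$$r_k=\frac{\phi(x_j)-\phi(x_k+s_k)}{\Delta M_j^H(s_j)}.$$
3. If $r_k\ge\eta_S$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$, $y_{k+1}=y_k^{\rm S}$ and *fails* $=0$. (If no SQP step was computed, use a multiplier estimate $y_k^{\rm F}$.) Set $\Delta_{k+1}^{\rm P}=\min(\max(\eta_e\Delta_k^{\rm P},\Delta_{\rm R}),\Delta_{\rm U})$ if $r_k\ge\eta_{VS}$, and $\Delta_{k+1}^{\rm P}=\max(\Delta_k^{\rm P},\Delta_{\rm R})$ if not.
4. Otherwise, if *fails* $\le$ *max_fails*, set $x_{k+1}=x_k+s_k$ and $y_{k+1}\in\{y_k^{\rm S},y_k\}$. Set $\Delta_{k+1}^{\rm P}=\Delta_k^{\rm P}$, or optionally $\eta_c\Delta_k^{\rm P}$ when *fails* $=0$. Increase *fails* by one.
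5. Otherwise, set $(x_{k+1},y_{k+1})=(x_j,y_j)$, $\Delta_{k+1}^{\rm P}=\eta_c\Delta_j^{\rm P}$ and *fails* $=0$.
6. In all cases, set $\Delta_{k+1}^{\rm S}=\tau_f\Delta_{k+1}^{\rm P}$.

The listing in [8] has no multiplier update in step 4, while its proof uses $y_k^{\rm S}$, so we allow both. We read $0/0$ as $1$ in step 2. In what follows, this matters only if an iterate equals $x^*$.

## 2. Local convergence

We show that near $x^*$ the algorithm takes the Newton step for the active constraints, and that it never fails twice in succession. The following hypotheses of [8] are in force throughout this section.

**Assumption 2.1.**

(i) The strong second-order sufficient conditions hold at $(x^*,y^*)$.

(ii) The penalty parameter is fixed with $\sigma>\|y^*\|_\infty$, and *max_fails* $\ge1$.

(iii) There are constants $\lambda^B_{\min},b_B>0$ such that the eigenvalues of every $B_k$ lie in $[\lambda^B_{\min},b_B]$.

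(iv) $H_k=H(x_k,y_k^{\rm F})$, where the multiplier estimate satisfies $y_k^{\rm F}-y^*=O(\epsilon_k)$.

The phrase "$\epsilon_k$ is small" means that $\epsilon_k$ lies below a positive threshold. For such $\epsilon_k$, a quantity is $O(\epsilon_k^a)$ if its norm is at most $C\epsilon_k^a$. It is $o(\epsilon_k^a)$ if its norm is at most $\omega(\epsilon_k)\epsilon_k^a$, where $\omega(t)\to0$ as $t\to0$. The thresholds, $C$ and $\omega$ depend only on the problem, the parameters of the algorithm, and the constants in Assumption 2.1.

Fix $\kappa>0$ such that $2\kappa\le y_i^*\le\sigma-2\kappa$ for all $i\in\mathcal A$. Put $2\lambda=\min(\lambda^B_{\min},\lambda^H_{\min}/2)$ and $\beta=\max(b_B,\|H^*\|+1)$. The set

$$\mathcal W=\{W=W^T:\ \|W\|\le\beta,\ \ u^TWu\ge2\lambda\|u\|^2\text{ whenever }J^*_{\mathcal A}u=0\} \tag{2.1}$$

is compact. It contains every $B_k$, and it contains $H_k$ when $\epsilon_k$ is small. All estimates below are uniform over $W\in\mathcal W$.

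### 2.1. Optimal active set identification

For $W\in\mathcal W$, consider the linear equations

$$g_k+Wd=J_k^T\pi,\qquad[\ell_k(d)]_{\mathcal A}=0,\qquad\pi_{\mathcal I}=0. \tag{2.2}$$

**Lemma 2.1.** *If $\epsilon_k$ is small and $W\in\mathcal W$, then $A_k$ has full row rank, (2.2) has a unique solution $(d,\pi)$, and*

$$\|x_k+d-x^*\|+\|\pi-y^*\|\le\|W-H^*\|\,O(\epsilon_k)+o(\epsilon_k). \tag{2.3}$$

*If $H$ is Lipschitz continuous near $(x^*,y^*)$, the last term is $O(\epsilon_k^2)$.*

**Proof.** The equations (2.2), in the unknowns $(d,-\pi_{\mathcal A})$, have the matrix $K(x_k,W)$, where

$$K(x,W)=\begin{pmatrix}W&J_{\mathcal A}(x)^T\\J_{\mathcal A}(x)&0\end{pmatrix}.$$

If $(u,v)$ is a null vector of $K(x^*,W)$, then $J^*_{\mathcal A}u=0$ and $u^TWu=0$. Hence $u=0$, and then $v=0$ because $J^*_{\mathcal A}$ has full row rank. By continuity and the compactness of $\mathcal W$, the inverse of $K(x,W)$ exists and is uniformly bounded for $x$ near $x^*$ and $W\in\mathcal W$. In particular, $A_k$ has full row rank.

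With $h=x_k-x^*$, the equations can be written as

$$K(x_k,W)\begin{pmatrix}h+d\\y^*_{\mathcal A}-\pi_{\mathcal A}\end{pmatrix}=\begin{pmatrix}Wh-\nabla_x\mathcal L(x_k,y^*)\\A_kh-c_{\mathcal A}(x_k)\end{pmatrix}.$$

Taylor's theorem gives $A_kh-c_{\mathcal A}(x_k)=O(\epsilon_k^2)$ and $\nabla_x\mathcal L(x_k,y^*)=H^*h+o(\epsilon_k)$. The second remainder is $O(\epsilon_k^2)$ in the Lipschitz case. This proves (2.3). □

Since $\mathcal W$ is bounded, we always have

$$d=O(\epsilon_k)\quad\text{and}\quad\pi-y^*=O(\epsilon_k). \tag{2.4}$$

We write $(d_k,\pi_k)$ for the solution with $W=H_k$ and call $d_k$ the *Newton step*. By Assumption 2.1(iv), $H_k-H^*$ is $o(1)$, and it is $O(\epsilon_k)$ in the Lipschitz case. Therefore

$$\|x_k+d_k-x^*\|=o(\epsilon_k),\quad\text{and this is }O(\epsilon_k^2)\text{ in the Lipschitz case.} \tag{2.5}$$

Next we expand the model about $d$.

**Lemma 2.2.** *Let $\epsilon_k$ be small, let $W\in\mathcal W$, and let $(d,\pi)$ solve (2.2). Then $[\ell_k(d)]_{\mathcal I}>0$, and*

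$$M_k^W(d+u)=M_k^W(d)+\tfrac12u^TWu+P(u)\quad\text{for all }u\in\mathbb R^n, \tag{2.6}$$

*where $P$ is a convex function with $P(0)=0$ and $P(u)\ge\kappa\|A_ku\|_1$.*

**Proof.** By (2.4), we have $[\ell_k(d)]_{\mathcal I}>0$ and $\kappa\le\pi_i\le\sigma-\kappa$ for $i\in\mathcal A$. Thus $\ell_k(d)\ge0$ and $M_k^W(d)=q_k^W(d)$. By (2.2),

$$(g_k+Wd)^Tu=\pi^TJ_ku=\pi^T\ell_k(d+u).$$

Expanding $q_k^W$ about $d$ therefore gives (2.6) with

$$P(u)=\sum_{i=1}^m\big(\pi_it_i+\sigma\max(0,-t_i)\big),\qquad t_i=[\ell_k(d+u)]_i.$$

Each term is convex in $u$ and vanishes at $u=0$. For $i\in\mathcal I$, the term is nonnegative because $\pi_i=0$. For $i\in\mathcal A$, we have $t_i=[J_ku]_i$, and the term equals $\max(\pi_it_i,(\pi_i-\sigma)t_i)\ge\kappa|t_i|$. □

At all the iterations we need to consider, the radii will satisfy

$$\min(\Delta_k^{\rm P},\Delta_k^{\rm S})\ge\eta_c\Delta_{\rm R}. \tag{2.7}$$

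When this holds and $\epsilon_k$ is small, a step of size $O(\epsilon_k)$ lies strictly inside both trust regions.

**Lemma 2.3.** *If $\epsilon_k$ is small and (2.7) holds, then $s_k^{\rm P}$ is the vector $d$ given by (2.2) with $W=B_k$. Consequently $\mathcal A(s_k^{\rm P})=\mathcal A$, and both $s_k^{\rm P}$ and $s_k^{\rm CP}$ are $O(\epsilon_k)$.*

**Proof.** Since $B_k$ is positive definite and $P\ge0$, identity (2.6) shows that $d$ is the unique minimizer of $M_k^B$ on $\mathbb R^n$. By (2.4), it lies inside the trust region of (1.2). The remaining claims follow from $[\ell_k(d)]_{\mathcal A}=0$, $[\ell_k(d)]_{\mathcal I}>0$ and $\|s_k^{\rm CP}\|\le\|s_k^{\rm P}\|$. □

Because $A_k$ has full row rank, the predictor multipliers equal the corresponding $\pi$. Lemma 2.3 and (2.4) do not use Assumption 2.1(iv), and the theorems below need that assumption only when $\epsilon_k$ is small and (2.7) holds. So the predictor multipliers are an admissible choice of $y_k^{\rm F}$, which recovers [8, Lemma 4.6].

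### 2.2. Local descent properties

The matrix $H_k$ may be indefinite. For short displacements, however, the linear growth of $P$ outweighs any negative curvature.

**Lemma 2.4.** *There is a constant $\rho>0$ such that, if $\epsilon_k$ is small, $\|u\|\le\rho$ and $0\le\theta\le1$, then*

$$u^TH_ku+\kappa\|A_ku\|_1\ge\lambda\|u\|^2 \tag{2.8}$$

*and*

$$M_k^H(d_k+u)-M_k^H(d_k+\theta u)\ge\tfrac12\lambda(1-\theta^2)\|u\|^2. \tag{2.9}$$

**Proof.** If (2.8) failed for arbitrarily small $\epsilon_k$ and $\|u\|$, compactness would give sequences $\xi_i\to x^*$, $W_i\to W$ in $\mathcal W$, and $0\ne u_i\to0$, with $v_i=u_i/\|u_i\|\to v$, such that

$$v_i^TW_iv_i+\kappa\,\frac{\|J_{\mathcal A}(\xi_i)v_i\|_1}{\|u_i\|}<\lambda.$$

The first term is at least $-\beta$, so the second is bounded and $J^*_{\mathcal A}v=0$. The second term is nonnegative, so $v^TWv\le\lambda$. Since $\|v\|=1$, this contradicts (2.1).

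For (2.9), convexity gives $P(\theta u)\le\theta P(u)$. Using (2.6) and $1-\theta\ge\frac12(1-\theta^2)$, we see that the left side of (2.9) is at least

$$\tfrac12(1-\theta^2)u^TH_ku+(1-\theta)P(u)\ \ge\ \tfrac12(1-\theta^2)\big(u^TH_ku+\kappa\|A_ku\|_1\big).$$

Now apply (2.8). □

The next three estimates control the ratio $r_k$.

**Lemma 2.5.** *If $\epsilon_k$ is small, then*

$$\Delta M_k^H(d_k)\ge\tfrac18\lambda\epsilon_k^2,\qquad M_k^H(d_k)=f^*+o(\epsilon_k^2),\qquad\phi(x_k+d_k)=f^*+O(\epsilon_k^2).$$

**Proof.** By (2.5), $\epsilon_k/2\le\|d_k\|\le\rho$. The first estimate follows from (2.9) with $u=-d_k$ and $\theta=0$.

Let $x^+=x_k+d_k$. The function $\mathcal L(\cdot,y^*)$ has value $f^*$ and zero gradient at $x^*$, so (2.5) gives

$$\mathcal L(x^+,y^*)=f^*+O(\|x^+-x^*\|^2)=f^*+o(\epsilon_k^2). \tag{2.10}$$

Since $\ell_k(d_k)\ge0$, $y^{*T}\ell_k(d_k)=0$ and $H_k=H^*+o(1)$, Taylor's theorem gives

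$$M_k^H(d_k)=\mathcal L(x_k,y^*)+\nabla_x\mathcal L(x_k,y^*)^Td_k+\tfrac12d_k^TH_kd_k=\mathcal L(x^+,y^*)+o(\epsilon_k^2).$$

Moreover, $c_{\mathcal I}(x^+)>0$ and $c_{\mathcal A}(x^+)=[\ell_k(d_k)]_{\mathcal A}+O(\|d_k\|^2)=O(\epsilon_k^2)$. Hence

$$\phi(x^+)-\mathcal L(x^+,y^*)=y_{\mathcal A}^{*T}c_{\mathcal A}(x^+)+\sigma\|[c_{\mathcal A}(x^+)]^-\|_1=O(\epsilon_k^2).$$

The last two displays and (2.10) give the other two estimates. □

### 2.3. Local convergence with an SEQP step

The following result contains [8, Theorem 4.1]. That theorem asks for the pair $(x_{k_0},y_{k_0})$ to be near $(x^*,y^*)$, whereas we need this only for $x_{k_0}$.

**Theorem 2.1. (SEQP local convergence result)** *Under Assumption 2.1 there is a $\delta>0$ with the following property. Suppose that iteration $k_0-1$ of Algorithm 1.1 is successful, that $\|x_{k_0}-x^*\|<\delta$, and that the SQP step is computed from* (SEQP) *for all $k\ge k_0$. Then $x_k\to x^*$ Q-superlinearly and $y_k\to y^*$ R-superlinearly. If $H$ is Lipschitz continuous near $(x^*,y^*)$, the rates are Q-quadratic and R-quadratic, respectively.*

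**Proof.** *Step 1: the full step is the Newton step.* We claim that

$$s_k=d_k\ \text{ and }\ y_k^{\rm S}=\pi_k\quad\text{whenever }k\ge k_0,\ \epsilon_k\text{ is small, and (2.7) holds.} \tag{2.11}$$

By Lemma 2.3, the equality constraints of (SEQP) are $A_ks=0$. The vector $d_k-s_k^{\rm P}$ satisfies them. It is $O(\epsilon_k)$, so it lies strictly inside the trust region. Every feasible point has the form $d_k-s_k^{\rm P}+u$ with $A_ku=0$, and by (2.2) its objective value is

$$q_k^H(d_k+u)=q_k^H(d_k)+\tfrac12u^TH_ku\ge q_k^H(d_k)+\tfrac12\lambda\|u\|^2.$$

Here we applied (2.8) to a small multiple of $u$. Thus $s_k^{\rm S}=d_k-s_k^{\rm P}$, and the candidate step is $d_k$. The multipliers satisfy $g_k+H_kd_k=J_k^Ty_k^{\rm S}$ and $[y_k^{\rm S}]_{\mathcal I}=0$. As $A_k$ has full row rank, $y_k^{\rm S}=\pi_k$.

Taking $u=s_k^{\rm CP}-d_k=O(\epsilon_k)$ and $\theta=0$ in (2.9) gives

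$$\Delta M_k^H(d_k)\ge\Delta M_k^H(s_k^{\rm CP})\ge0. \tag{2.12}$$

The candidate therefore satisfies (1.4), which proves (2.11).

*Step 2: a failure is followed by a success.* Choose $\delta$ so that, when $\epsilon_k<\delta$, the preceding results apply and $\|x_k+d_k-x^*\|\le\epsilon_k/2$. Suppose that $k\ge k_0$, iteration $k-1$ is successful, and $\epsilon_k<\delta$. Then *fails* $=0$ and both radii are at least $\Delta_{\rm R}$. By (2.11), $x_{k+1}=x_k+d_k$ whether or not iteration $k$ is successful.

Suppose it is not. Then $\epsilon_k>0$, since otherwise $d_k=0$ and $r_k=1$. The radii shrink by at most the factor $\eta_c$, so (2.11) also applies at iteration $k+1$, where the reference index is $j=k$. By Lemma 2.5 at $k$ and $k+1$, and since $\epsilon_{k+1}=o(\epsilon_k)$,

$$|1-r_{k+1}|=\frac{|\phi(x_{k+1}+d_{k+1})-M_k^H(d_k)|}{\Delta M_k^H(d_k)}\le\frac{O(\epsilon_{k+1}^2)+o(\epsilon_k^2)}{\lambda\epsilon_k^2/8}=o(1).$$

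Reduce $\delta$, independently of $k$, so that this is at most $1-\eta_S$. Then iteration $k+1$ is successful.

Thus the hypothesis of this step holds again at $k+1$ or $k+2$. By induction from $k_0$, no two consecutive iterations fail, and for every $k\ge k_0$,

$$x_{k+1}=x_k+d_k,\qquad y_k^{\rm S}=\pi_k,\qquad\epsilon_{k+1}\le\epsilon_k/2.$$

*Step 3: the rates.* It follows that $x_k\to x^*$, and (2.5) gives the Q-rates. For $k>k_0$, at least one of the iterations $k-1$ and $k$ is successful, so $y_{k+1}$ equals $\pi_k$ or $\pi_{k-1}$. By (2.4), $\|y_{k+1}-y^*\|=O(\epsilon_{k-1})$, which gives the R-rates. □

### 2.4. Local convergence with an SIQP step

Subproblem (SIQP-E) may be nonconvex and may have several local minimizers. Following [8, Section 4.4] and S. M. Robinson [14], we take the SQP step to be one of minimal norm among them. Any fixed norm may be used. The next result contains [8, Theorem 4.2].

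**Theorem 2.2. (SIQP-E local convergence result)** *Theorem 2.1 remains true if, for all $k\ge k_0$, the SQP step is instead a local minimizer of* (SIQP-E) *of minimal norm, with multipliers chosen as in Section 1.2.*

**Proof.** Steps 2 and 3 above depend on the subproblem only through (2.11), so it suffices to prove (2.11). Let $\epsilon_k$ be small, let (2.7) hold, and put $v=d_k-s_k^{\rm CP}=O(\epsilon_k)$.

We first show that $v$ is feasible. It lies strictly inside the trust region, and $\ell_k(s_k^{\rm CP}+v)=\ell_k(d_k)\ge0$. For the descent-constraint, note that $\|[a]^-\|_1\ge z_k^Ta$ for every $a\in\mathbb R^m$, with equality at $a=\ell_k(s_k^{\rm CP})$. Together with (2.9) for $u=-v$ and $\theta=1-t$, this gives

$$t\,p_k^Tv+\tfrac12t^2v^TH_kv\ \le\ M_k^H(s_k^{\rm CP}+tv)-M_k^H(s_k^{\rm CP})\ \le\ -\tfrac12\lambda t(2-t)\|v\|^2$$

for $0<t\le1$. Dividing by $t$ and letting $t\to0$, we obtain

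$$p_k^Tv\le-\lambda\|v\|^2. \tag{2.13}$$

Now let $v+u$ be feasible, with $0<\|u\|\le\rho$. The feasible set is convex, so it contains $v+\theta u$ for $0\le\theta<1$. By (2.9), each of these points has a smaller objective value than $v+u$. Taking $\theta=0$ shows that $v$ is a local minimizer. Letting $\theta\to1$ shows that $v+u$ is not.

Since $v=O(\epsilon_k)$, every vector whose norm is at most that of $v$ lies within distance $\rho$ of $v$. Hence $v$ is the unique local minimizer of minimal norm. The candidate step is therefore $d_k$, and (2.12) gives $s_k=d_k$.

Finally, consider (1.3), in which $\nu=0$. If $v\ne0$, the descent-constraint is inactive by (2.13), so $\mu=0$. If $v=0$, then $\mathcal V_k$ is empty, and $\pi_k\ge0$ with $\mu=0$ is a valid set of multipliers, so again $\mu=0$. In both cases $g_k+H_kd_k=J_k^Ty_k^{\rm S}$ and $[y_k^{\rm S}]_{\mathcal I}=0$. Thus $y_k^{\rm S}=\pi_k$. □

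The rule for $\mu$ settles an ambiguity that [8] leaves open. When $v=0$ we have $p_k=J_k^T\pi_k$, and $(1+\mu)\pi_k$ is a multiplier vector for every $\mu\ge0$. Some such rule is therefore needed for any statement about the convergence of $y_k$. The conclusions about $x_k$ do not depend on it.

## 3. Conclusions

In [8], Gould and Robinson gave two local convergence theorems for their nonmonotone method. In Section 2 we proved both under their hypotheses, using linear algebra, convexity, compactness and Taylor's theorem. The savings come from three places.

First, the matrix set $\mathcal W$ refers only to the null space at $x^*$, and the steps are exhibited as solutions of the linear system (2.2). This removes the null-space bases and the contraction argument of [8, Lemmas 4.1 and 4.2]. The estimate that bounds the predictor step also gives the rate of convergence.

Second, inequality (2.9) replaces the angle estimates and case analysis of [8, Lemmas 4.3–4.5]. It is used four times: for the predicted decrease, the Cauchy condition, the descent-constraint, and the isolation of the solution of (SIQP-E).

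Third, acceptance of the steps is proved directly. The model value after one Newton step and the merit value after two are both $f^*+o(\epsilon_k^2)$, while the predicted decrease is at least a fixed multiple of $\epsilon_k^2$.

Several ingredients are classical. Lemma 2.1 is a standard SQP error estimate; see Boggs and Tolle [1]. Writing an exact penalty function as a Lagrangian plus a nonnegative term is familiar from exact penalty theory; see Han and Mangasarian [10]. Inequality (2.8) is a nonsmooth form of the Finsler–Debreu lemma [5]. The idea of testing the merit function after two full steps is the watchdog technique of Chamberlain, Powell, Lemaréchal and Pedersen [3]; see also Panier and Tits [12] and [4, Section 15.3.2]. Our contribution is to combine these ingredients through (2.6) and (2.9), so that one inequality handles all the model-based safeguards of this algorithm.

Related methods with a convex predictor phase are studied by Morales, Nocedal and Wu [11], Gould and Robinson [9], and Gould, Loh and Robinson [6]. Womersley [15] and Burke and Engle [2] give local theories for Newton's method on composite functions, a class that includes $\phi$. These works concern algorithms other than Algorithm 1.1. It would be of interest to see whether (2.9) also shortens the analysis of the line-search and filter variants.
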